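\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}

\begin{document}

\title{Smart Meter Privacy via Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the privacy guarantee of Arrieta and Esnaola for a smart meter with a battery of capacity $\beta$ and integer consumption of at most $\alpha$ per time step. If $l\alpha\le\beta+1$, a policy that knows the consumption one block of $l$ steps in advance leaks at most $1/l$ bits per step over any whole number of blocks, whatever the law of the consumption. The policy is a single formula: the cumulative consumption is rounded to a multiple of $l\alpha$. No case analysis or induction over blocks is needed. The same idea gives a lower bound, which matches when $l\alpha=\beta+1$, and bounds for a known average consumption. If the requests need not be constant on blocks, rounding with look-ahead achieves the rate $\alpha/(\beta+1)$ for every horizon.
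\end{abstract}

\section{Introduction}

Smart meters give the utility provider (UP) the detailed readings that it needs to manage the grid. The same readings reveal which appliances a household uses and when \cite{hart}. A rechargeable battery offers some protection, since it lets the energy requested from the UP differ from the energy consumed. The mutual information between the two has been studied for memoryless consumption in \cite{vk} and for Markov consumption in \cite{lkm}.

Arrieta and Esnaola \cite{ae} obtained a guarantee that needs no statistical model. Let $\beta$ be the battery capacity, $\alpha$ the peak consumption, and $\lambda=(\beta+1)/\alpha\ge1$. Their main result \cite[Theorem 1]{ae} is that a policy which requests $0$ throughout or $\alpha$ throughout each block of $\lfloor\lambda\rfloor$ steps keeps the leakage at or below $1/\lfloor\lambda\rfloor$ bits per step. Their proof adapts a code of Ahlswede and Kaspi \cite{ak}. It derives a feasibility condition for each of the two possible blocks, shows that one of the conditions always holds, and concludes by induction on the number of blocks. A second proof of a bound of this form, by Arrieta, Esnaola and Effros \cite{aee}, introduces a distance between consumption sequences, characterizes the sets of sequences that share a request, and covers the inputs of each block by two such sets. The subject is developed further in the thesis \cite{thesis}, whose text we have not compared with the present argument.

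Both proofs select the requests block by block from the current state of the battery. In this work we write down the \emph{cumulative} request directly, as the cumulative consumption rounded to a multiple of a fixed quantum. The battery holds the rounding error, so it stays within its limits. The lower bound is the same observation read backwards: a consumption that comes in large quanta can be read off from the cumulative request. From \cite{ae} we keep the block alphabet, the counting bound on the leakage, and the monotonicity of the battery level within a block.

The device itself is classical. Rounding partial sums and taking differences is the closed form of first-order sigma-delta modulation \cite{gray}. Following a function of bounded slope by a polygonal line with the two extreme slopes is the idea behind the entropy estimate of Kolmogorov and Tikhomirov for Lipschitz functions \cite{kt}. Our contribution is its use to shorten the proofs in \cite{ae,aee}. No result of the cited works is assumed.

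Throughout, bold letters are vectors, $X^n=(X_0,\dots,X_{n-1})$ is a random vector, and logarithms are binary.

\section{Battery System Model}

We use the model of \cite{ae}. Fix integers $\gamma\ge\alpha\ge1$ and $\beta\ge0$. At step $i=0,\dots,n-1$ the user consumes $x_i\in\Xc=\{0,\dots,\alpha\}$ and requests $y_i\in\Yc=\{0,\dots,\gamma\}$ from the UP. The cumulative consumption and the cumulative request are
\begin{equation}
 c_i=\sum_{k<i}x_k,\qquad r_i=\sum_{k<i}y_k .
\end{equation}
The battery starts at a fixed level $s_0\in\Sc=\{0,\dots,\beta\}$, and its level at time $i$ is
\begin{equation}\label{eq:state}
 s_i=s_0+r_i-c_i,\qquad 0\le i\le n.
\end{equation}

\begin{definition}
A request $\yv\in\Yc^n$ is \emph{stable} for $(s_0,\xv)$ if $s_i\in\Sc$ for $0\le i\le n$, so that there is neither an outage nor wasted energy. A \emph{stable battery policy} $P$ assigns a stable request to each pair $(s_0,\xv)$.
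\end{definition}

As in \cite{ae}, a policy is allowed to look ahead in $\xv$.

\begin{definition}
If a policy $P$ turns the random consumption $X^n$ into the request $Y^n$, its \emph{information leakage rate} is
\begin{equation}
 L_\beta(X^n,P)=\frac1n I(X^n;Y^n).
\end{equation}
\end{definition}

\section{Privacy With Unrestricted Consumption}
\label{sec:arbitrary}

For $\alpha=\gamma=1$ the model is equivalent to the trapdoor channel \cite[Section II-A]{ae}, for which Ahlswede and Kaspi \cite{ak} used repetition blocks. The corresponding requests for general $\alpha$ are the following.

\begin{definition}
Let $n=lm$. For $0\le j<m$, \emph{block} $j$ consists of the steps $jl,\dots,(j+1)l-1$. The \emph{block repetition alphabet} $\Oc_l^m$ is the set of the $2^m$ sequences that are identically $0$ or identically $\alpha$ on each block. A \emph{block battery policy} is a stable battery policy with values in $\Oc_l^m$.
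\end{definition}

\subsection{Upper bound on the leakage}

\begin{theorem}\label{th:main}
Let $1\le l\le\lfloor(\beta+1)/\alpha\rfloor$ and $n=lm$. There is a block battery policy $P^*$ such that, for every $s_0\in\Sc$ and every random process $X^n$ on $\Xc^n$,
\begin{equation}
 L_\beta(X^n,P^*)\le 1/l .
\end{equation}
In particular, the choice $l=\lfloor(\beta+1)/\alpha\rfloor$ gives the bound $1/\lfloor(\beta+1)/\alpha\rfloor$.
\end{theorem}

\begin{IEEEproof}
Put $q=l\alpha$ and $a=\min(s_0,q-1)$. Request energy at a constant rate within each block, so that
\begin{equation}\label{eq:policy}
 r_{jl}=q\left\lceil\frac{c_{jl}-a}{q}\right\rceil,\qquad 0\le j\le m;
\end{equation}
note that $r_0=0$. The fraction grows by an amount in $[0,1]$ per block, so the rate is $0$ or $\alpha$. The level is therefore monotone within each block, and only the ends of the blocks need checking. There, rounding up adds between $0$ and $q-1$ to $c_{jl}-a$, so
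\begin{equation}\label{eq:window}
 0\le s_0-a\le s_{jl}\le s_0-a+q-1\le\beta ,
\end{equation}
because $s_0-a+q-1=\max(s_0,q-1)$. Finally, $Y^n$ takes at most $2^m$ values, so $I(X^n;Y^n)\le m=n/l$.
\end{IEEEproof}

The request in block $j$ depends only on the consumption up to the end of that block. When $s_0<q$, formula (\ref{eq:policy}) says that $s_{jl}=(s_0-c_{jl})\bmod q$. It is then the closed form of the rule, implicit in \cite{ae,aee}, of charging only in the blocks that would otherwise contain an outage.

Theorem~\ref{th:main} is the full content of \cite[Theorem 1]{ae}. The statement there displays $1/\lfloor\lambda\rfloor$ under the hypothesis $l\le\lfloor\lambda\rfloor$, while its proof gives $1/l$. The displayed value must be understood with $l=\lfloor\lambda\rfloor$. Indeed, for $\alpha=s_0=1$ and $\beta=l=n=2$, the only stable block request for $\xv\in\{00,11\}$ is $\yv=\xv$, so a uniform input on this set leaks $1/2>1/3$.

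The range of $l$ cannot be enlarged. If $l\alpha>\beta+1$ and the first block consumes $s_0+1$ in total, the two possible requests end that block at the levels $-1$ and $l\alpha-1>\beta$.

\subsection{Tightness}

We now let the consumption, instead of the request, come in quanta.

\begin{theorem}\label{th:tight}
Let $l\ge\lceil(\beta+1)/\alpha\rceil$, $n=lm$ and $s_0\in\Sc$. For every random process $\hat X^n$ on $\Oc_l^m$ and every stable battery policy $P$,
\begin{equation}
 L_\beta(\hat X^n,P)=\frac1n H(\hat X^n).
\end{equation}
In particular, the leakage rate is $1/l$ if $\hat X^n$ is uniform on $\Oc_l^m$.
\end{theorem}

\begin{IEEEproof}
Each $c_{jl}$ is a multiple of $l\alpha$. By stability it lies among the $\beta+1\le l\alpha$ consecutive integers from $s_0+r_{jl}-\beta$ to $s_0+r_{jl}$, which include at most one such multiple. Hence $Y^n$ determines every $c_{jl}$, and so determines $\hat X^n$.
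\end{IEEEproof}

The uniform case with $l=\lceil\lambda\rceil$ is \cite[Theorem 2]{ae}. It matches Theorem~\ref{th:main} when $\lambda$ is an integer.

\subsection{Blocks of fractional length}

Rounding does not require the blocks to end at integer times. This removes the floor from $\lambda$, and also the condition $n=lm$, at the price of leaving $\Oc_l^m$. The resulting bound is stated in \cite[Theorem 3 and (41)]{aee}, but the construction given there uses blocks of integer length $\lfloor\lambda\rfloor$. The proof below covers every value of $\lambda$.

\begin{theorem}\label{th:frac}
For every $n\ge1$ there is a stable battery policy $P$ with requests in $\{0,\dots,\alpha\}$ such that, for every $s_0\in\Sc$ and every random process $X^n$ on $\Xc^n$,
\begin{equation}
 L_\beta(X^n,P)\le\frac1n\left\lfloor\frac{n\alpha}{\beta+1}\right\rfloor\le\frac{\alpha}{\beta+1}.
\end{equation}
\end{theorem}

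\begin{IEEEproof}
Put $q=\beta+1$, $K=\lfloor n\alpha/q\rfloor$ and $t_j=(\beta+jq)/\alpha$ for $0\le j\le K$. Then $t_K\ge n$, since $n\alpha-Kq\le\beta$. Let $c(t)$ interpolate the values $c_i$ linearly and be constant for $t\ge n$; its slopes lie in $[0,\alpha]$. Let $u(t)$ interpolate linearly the values $u(0)=s_0$ and
\begin{equation}
 u(t_j)=\beta+q\left\lceil\frac{c(t_j)-\beta}{q}\right\rceil,\qquad 0\le j\le K.
\end{equation}
Since $0\le c(t_0)\le\beta$, we have $u(t_0)=\beta$. (If $\beta=0$, then $t_0=s_0=0$ and the two prescriptions agree.)

On $[0,t_0]$ the slope of $u$ lies in $[0,\alpha]$, and $0\le c(t)\le\alpha t\le u(t)\le\beta$. On $[t_j,t_{j+1}]$ the function $c$ grows by at most $q$, so $u$ has slope $0$ or $\alpha$. Thus $u-c$ is monotone on this interval, and it lies in $[0,q)$ at both ends. It follows that $0\le u-c<q$ on all of $[0,n]$.

Request $y_i=\lfloor u(i+1)\rfloor-\lfloor u(i)\rfloor$, which lies in $\{0,\dots,\alpha\}$. Then $s_i=\lfloor u(i)-c_i\rfloor\in\Sc$. The request is determined by $K$ binary choices of slope, so $I(X^n;Y^n)\le K$.
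\end{IEEEproof}

\section{Privacy With Known Average Consumption}

The policy (\ref{eq:policy}) also gives the refinement in \cite[Section IV]{ae}. Write
\begin{equation}
 \mu_n=\frac1n\sum_{i=0}^{n-1}\mathbb{E}[X_i]
\end{equation}
for the average consumption, and $H_2$ for the binary entropy function.

\subsection{Upper bound on the leakage}

\begin{theorem}\label{th:avg}
Under the hypotheses of Theorem~\ref{th:main}, the policy $P^*$ defined by (\ref{eq:policy}) satisfies
\begin{equation}
 L_\beta(X^n,P^*)\le\frac1l\,
 \max_{\substack{0\le p\le1\\ |\alpha p-\mu_n|\le(l\alpha-1)/n}}H_2(p).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $p_j$ be the probability that energy is requested in block $j$, and let $p$ be the mean of the $p_j$. By subadditivity and concavity of entropy,
\begin{equation}
 I(X^n;Y^n)\le H(Y^n)\le\sum_{j=0}^{m-1}H_2(p_j)\le mH_2(p).
\end{equation}
The expected values of $r_n$ and $c_n$ are $n\alpha p$ and $n\mu_n$, and (\ref{eq:policy}) gives $|r_n-c_n|\le l\alpha-1$.
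\end{IEEEproof}

Take $l=\lfloor\lambda\rfloor$ and let $p_\pm=(\mu_n\pm\beta/n)/\alpha$. If $[p_-,p_+]$ is contained in $[0,\frac12]$ or in $[\frac12,1]$, then $l\alpha-1\le\beta$ yields the bound $\max\{H_2(p_-),H_2(p_+)\}/\lfloor\lambda\rfloor$ of \cite[Theorem 3]{ae}. That form needs some restriction of this kind. For $\alpha=\beta=1$ and a uniform input on $\Oc_2^2$ it equals $H_2(1/4)/2$, whereas every stable policy leaks $1/2$ by Theorem~\ref{th:tight}.

\subsection{Tightness}

\begin{theorem}
Let $l=\lceil(\beta+1)/\alpha\rceil$, $n=lm$, $s_0\in\Sc$ and $0\le\mu\le\alpha$. Let $\hat X^n$ take values in $\Oc_l^m$ and have independent blocks, each identically $\alpha$ with probability $\mu/\alpha$. Then $\mu_n=\mu$, and every stable battery policy $P$ satisfies
\begin{equation}
 L_\beta(\hat X^n,P)=\frac1l H_2\!\left(\frac{\mu}{\alpha}\right).
\end{equation}
\end{theorem}

\begin{IEEEproof}
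Each $\hat X_i$ has mean $\mu$, and $H(\hat X^n)=mH_2(\mu/\alpha)$. Apply Theorem~\ref{th:tight}.
\end{IEEEproof}

This is \cite[Theorem 4]{ae}, with the assumption of independent and identically distributed blocks, which is used in its proof, made explicit. For integer $\lambda$ it matches Theorem~\ref{th:avg} as $n\to\infty$.

\section{Conclusion}

The leakage bounds for a finite battery follow from one fact about integers. A run of $\beta+1$ consecutive integers contains at least one multiple of $q$ if $q\le\beta+1$, and at most one if $q\ge\beta+1$. The first half supplies the policy and the second half the lower bound. When $\lambda$ is not an integer, these arguments place the optimal worst-case rate for large $n$ between $1/\lceil\lambda\rceil$ and $1/\lambda$; they do not determine its exact value.

\end{document}
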